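\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\Mest}{M_{\mathrm{est}}}
\newcommand{\Mexc}{M_{\mathrm{exc}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{How much is an unlabeled sample worth?\\
A short proof of the semi-supervised minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\c{T}ifrea, Y\"uce, Sanyal and Yang determined the minimax excess risk and estimation error of semi-supervised learning for symmetric mixtures of two Gaussians. Their proof consists of four arguments, each built on specialized results about such mixtures. We give a proof of about two pages that imports only Gaussian concentration and the standard bound on the norm of a Gaussian matrix. One hypercube yields both lower bounds, and one eigenvector equation drives both upper bounds. The proof loses no logarithmic factors, which confirms a conjecture of those authors. At bounded signal-to-noise ratio it needs no minimum amount of unlabeled data. It also shows how the excess risk formula must be corrected when that ratio tends to infinity.
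\end{abstract}

\section{Introduction}

Semi-supervised learning (SSL) has access to labeled and unlabeled data. One may hope that it beats both supervised learning (SL), which ignores the unlabeled data, and unsupervised learning followed by a choice of sign (UL+), which uses the labels only to name the clusters. \c{T}ifrea, Y\"uce, Sanyal and Yang \cite{TYSY} showed that, at the level of minimax rates, this hope fails for symmetric 2-Gaussian mixture models (2-GMMs). At signal-to-noise ratio (SNR) $s\le1$, an unlabeled sample is worth about $s^2$ labeled samples, and running the better of SL and UL+ is already optimal.

Their proof treats the two error metrics separately, with a lower and an upper bound for each. The main estimates, namely divergence bounds for mixtures and risk bounds for spectral estimators, come from three earlier papers \cite{ASW,LYCR,WZ}. This leads us to ask:
\begin{center}
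\emph{Can all four bounds be obtained by one short argument\\ that assumes no prior results about mixtures?}
\end{center}

We show that they can. Section~\ref{sec:setting} observes that the two metrics become one problem once estimators are normalized to length $s$. Section~\ref{sec:main} states the minimax rates and derives Theorem~1 of \cite{TYSY} from them. The appendices contain the complete proofs.

\section{Problem setting and background}
\label{sec:setting}

Throughout, $d\ge2$, $s>0$ and $n_l,n_u\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\phi,\Phi$ are the standard normal density and distribution function.

\subsection{Linear classification in the 2-GMM}

\paragraph{Data distribution.} For an unknown $\theta\in\RR^d$ with $\|\theta\|=s$, let $Y$ be uniform on $\{-1,1\}$ and $X\mid Y\sim\gauss(Y\theta,I_d)$. An algorithm receives $n_l$ copies of $(X,Y)$ and $n_u$ copies of $X$, all independent, and returns a vector $\hat\theta\in\RR^d$.

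\paragraph{Evaluation metrics.} The excess risk of $\beta\in\RR^d$ is
$\exc(\beta,\theta)=\Prb(\sign\langle\beta,X\rangle\ne Y)-\Phi(-s)$, where $\Phi(-s)$ is the Bayes risk. We study
\[
\Mest=\inf_{\hat\theta}\sup_{\|\theta\|=s}\E\|\hat\theta-\theta\|,
\qquad
\Mexc=\inf_{\hat\theta}\sup_{\|\theta\|=s}\E\,\exc(\hat\theta,\theta).
\]
As in \cite{TYSY}, algorithms may depend on $s$. The rates are expressed through
\[
N=n_l+\min\{1,s^2\}\,n_u,\qquad \varepsilon=\min\Big\{s,\sqrt{d/N}\Big\}.
\]
On the sphere of radius $s$, the excess risk behaves like a squared distance.

\begin{lemma}[Comparison of the two metrics]\label{lem:compare}
Let $\|\beta\|=\|\theta\|=s$ and $R=\|\beta-\theta\|$. Then
\[
\frac{\phi(s)}{2s}\,R^2\;\le\;\exc(\beta,\theta)\;\le\;\frac{\phi(s)}{2s}\,R^2\,e^{\min\{R,s\}^2/2}.
\]
The left inequality also holds for $\beta=0$.
\end{lemma}

\subsection{A normalized switching algorithm}

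Let $m\sim\gauss(\theta,I_d/n_l)$ be the average of $Y_iX_i$ over the labeled data. Let $\mathbf X$ be the $n_u\times d$ matrix of unlabeled data, and let $v$ be a leading unit eigenvector of $\mathbf X^\top\mathbf X$. We use the following version of the switching algorithm of \cite{TYSY}:
\begin{equation}\label{eq:est}
\hat\theta=
\begin{cases}
s\,m/\|m\| & \text{if } n_l\ge N/2 \quad\text{(SL case)},\\
s\,\sign(\langle m,v\rangle)\,v & \text{if } n_l< N/2 \quad\text{(UL+ case)}.
\end{cases}
\end{equation}
Its output has norm $s$ almost surely. Apart from an event on which the labels pick the wrong sign, its error has a Gaussian tail at all sample sizes.

\begin{proposition}[Tail bound for the switching algorithm]\label{prop:tail}
Let $R=\|\hat\theta-\theta\|$ for the estimator \eqref{eq:est}. There is an event $B$, empty in the SL case and of probability at most $e^{-3s^2n_l/8}$ in the UL+ case, such that
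\[
\Prb\Big(R\,\ind_{B^c}>48\,\frac{\sqrt d+t}{\sqrt N}\Big)\le 3e^{-t^2/2}\qquad\text{for all }t\ge0 .
\]
\end{proposition}

Lemma~\ref{lem:compare} and Proposition~\ref{prop:tail} are proved in Appendices~\ref{app:compare} and~\ref{app:tail}.

\subsection{Brief overview of the earlier proof}

Theorem~1 of \cite{TYSY} assumes
\[
n_l\gtrsim\frac{\log n_u}{s^2},\qquad
n_u\gtrsim\max\Big\{d,\ \frac d{s^4},\ \frac{\log n_u}{\min\{s^2,s^4\}},\ \frac{d\log(dn_u)}{s^6}\Big\},
\]
and gives the rates
\begin{equation}\label{eq:old}
e^{-s^2/2}\min\Big\{s,\frac{d}{sn_l+s^3n_u}\Big\}\ \text{ for }\Mexc,
\qquad
\min\Big\{s,\sqrt{\frac{d}{n_l+s^2n_u}}\Big\}\ \text{ for }\Mest\text{ when }s\le1 .
\end{equation}

\paragraph{Upper bounds.} For the estimation error, the proof cites the spectral risk bound of \cite{WZ} and the angle bound \cite[Proposition~6]{ASW}. For the excess risk it also cites the supervised and unsupervised risk bounds of \cite{LYCR}. These introduce logarithmic factors, which \cite{TYSY} conjectures to be unnecessary.

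\paragraph{Lower bounds.} Fano's method is applied twice. The estimation bound uses a net of the sphere and the Kullback--Leibler estimate \cite[Lemma~27]{WZ}. The excess risk bound uses a sparse binary code, a second Kullback--Leibler estimate \cite[Proposition~24]{ASW}, and a substitute for the triangle inequality from \cite{ASW,LYCR}.

\medskip
We know of no other proof of the theorem. Ours uses none of these cited results.

\section{Minimax rates for SSL}
\label{sec:main}

\subsection{Minimax rate}

\begin{theorem}[Estimation error and excess risk of SSL]\label{thm:main}
Let $d\ge2$, $s>0$ and $n_l,n_u\ge1$.
\begin{enumerate}
\item[(a)] Without further assumptions, $\Mest\gtrsim\varepsilon$ and $\Mexc\gtrsim e^{-s^2/2}\varepsilon^2/s$.
\item[(b)] If $s^2n_l\ge16\log n_u$, then $\Mest\lesssim\varepsilon$ and $\Mexc\lesssim\varepsilon^2/s$.
\item[(c)] Suppose in addition that either $s\le1$, or $n_l\ge2$ and $n_l+n_u\ge5000\,d$. Then
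\[
\Mexc\asymp e^{-s^2/2}\,\frac{\varepsilon^2}{s}
=e^{-s^2/2}\min\Big\{s,\frac{d}{sn_l+\min\{s,s^3\}\,n_u}\Big\}.
\]
\end{enumerate}
The estimator \eqref{eq:est} attains all the upper bounds.
\end{theorem}

\paragraph{Proof sketch.} The full proof is in Appendix~\ref{app:main}. For the lower bounds we inscribe a hypercube in the sphere and flip one coordinate at a time, as in Assouad's method. For two neighbors $\mu\pm\delta e_j$, the addition formula for $\cosh$ writes the unlabeled densities as
\[
\bar q(x)\big(1\pm\tanh\langle\mu,x\rangle\,\tanh(\delta x_j)\big).
\]
The squares of the two $\tanh$ factors are independent, with means $O(\min\{1,s^2\})$ and $O(\delta^2)$. This is where $N$ comes from.

For the upper bounds, write $\mathbf X=[\,a\ \ G\,]$, where $a$ is the column along $\theta$ and $G$ is pure noise. The eigenvector equation gives $(\|a\|-\|G\|)\sin\angle(v,\theta)\le\|g\|$ for a standard Gaussian vector $g$, which leads to Proposition~\ref{prop:tail}. Integrating that tail bound costs no logarithm. In both directions, Lemma~\ref{lem:compare} transfers the bound to the excess risk.

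\paragraph{Discussion of the assumptions.} Some condition on $n_l$ is needed, because the unlabeled data cannot distinguish $\theta$ from $-\theta$. The densities of the whole dataset satisfy $\int\min\{p_\theta,p_{-\theta}\}=2\Phi(-s\sqrt{n_l})$, and every $\beta$ satisfies $\exc(\beta,\theta)+\exc(\beta,-\theta)\ge1-2\Phi(-s)$. Hence
\[
\Mexc\ge\big(1-2\Phi(-s)\big)\,\Phi(-s\sqrt{n_l}).
\]
For fixed $s$ and $d$, a rate of $1/n_u$ therefore requires $s^2n_l\ge(2-o(1))\log n_u$. So the unspecified constant in the label condition of \cite{TYSY} must be sufficiently large, and we take it to be $16$. The same inequality shows that $n_l\ge2$ cannot be dropped from (c) as $s\to\infty$.

\subsection{Comparison with the earlier theorem in different regimes}

Since $N\le n_l+s^2n_u\le\max\{1,s^2\}N$, parts (a) and (b) give the theorem of \cite{TYSY}, without logarithmic factors and without its lower bound on $n_u$.

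\begin{corollary}\label{cor:old}
Let $s^2n_l\ge16\log n_u$. For $s\le1$, both rates in \eqref{eq:old} hold up to absolute constants. For $s>1$, the excess risk rate in \eqref{eq:old} is a lower bound up to an absolute constant, and an upper bound up to a constant that depends only on an upper bound for $s$.
\end{corollary}

\paragraph{1. Bounded SNR.} Here Corollary~\ref{cor:old} is uniform in all parameters. This includes the range $s\le1$, on which \cite{TYSY} concentrates.

\paragraph{2. Unbounded SNR.} The dependence on $s$ in Corollary~\ref{cor:old} is unavoidable: \emph{the excess risk rate in \eqref{eq:old} is not an upper bound uniformly over all $s>0$.} To see this, fix $d=n_l=2$ and a large $n_u$, and let $s\to\infty$. The assumptions of \cite{TYSY} eventually hold and \eqref{eq:old} has order $e^{-s^2/2}/s^3$, whereas part (a) gives a lower bound of order $e^{-s^2/2}/s$. Part (c) is the correct uniform statement. It replaces $s^3n_u$ by $sn_u$ for $s>1$, reflecting that an unlabeled sample is never worth more than a labeled one.

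\medskip
In both regimes, \eqref{eq:est} is either an SL or a UL+ algorithm, and the choice depends only on $(s,n_l,n_u)$. Wherever our bounds match, the better of the SL and UL+ minimax errors is thus within a constant factor of the SSL minimax error. This is the main conclusion of \cite{TYSY}.

\section{Related work}

\paragraph{Origins of the ingredients.} The theorem, the switching idea and the sign rule are from \cite{TYSY}, building on \cite{ASW,LYCR,WZ}. The hypercube method is due to Assouad \cite{Assouad}, and the affinity inequality used with it is due to Le Cam; see \cite[Chapter~2]{Tsybakov}. The quantity $\E\tanh^2$ also appears, together with a Taylor remainder, in the divergence estimates of \cite{WZ,WB}. Flipping a single coordinate makes the factorization exact.

Splitting the data matrix into a signal column and a noise block is familiar from spiked covariance models \cite{Paul,Nadler}. In particular, Nadler uses the conditional normality of the cross term. Cai and Zhang \cite{CZ} give related one-sided perturbation bounds for subspaces. Relating the excess risk to an angle is also standard; see for example \cite{Girard}. Our contribution is to combine these ideas into one short argument that is valid at every SNR.

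\paragraph{Other results on SSL for Gaussian mixtures.} Lelarge and Miolane \cite{LM} compute the limiting Bayes risk in a high-dimensional asymptotic regime. Azar and Nadler \cite{AN} study sparse means. Their lower bounds for support recovery show the same saturation in the value of an unlabeled sample at $s=1$.

\section{Discussion and future work}

The SSL minimax rates for 2-GMMs follow from a hyperbolic identity, an eigenvector equation and a one-dimensional Gaussian integral. We have not optimized constants, so our bounds do not capture the constant-factor gains from combining the two datasets that are observed in \cite{TYSY}. Both halves of the proof use the independence of orthogonal noise coordinates. It would be interesting to find a comparably short argument when the covariance is unknown.

\begin{thebibliography}{99}\small

\bibitem{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296, 1983.

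\bibitem{AN} E.~Azar and B.~Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.

\bibitem{ASW} M.~Azizyan, A.~Singh, and L.~Wasserman. Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{CZ} T.~T. Cai and A.~Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{The Annals of Statistics}, 46, 2018.

\bibitem{Girard} R.~Girard. Fast rate of convergence in high dimensional linear discriminant analysis. arXiv:0909.2191, 2009.

\bibitem{LM} M.~Lelarge and L.~Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.

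\bibitem{LYCR} T.~Li, X.~Yi, C.~Caramanis, and P.~Ravikumar. Minimax Gaussian classification \& clustering. In \emph{International Conference on Artificial Intelligence and Statistics}, 2017.

\bibitem{Nadler} B.~Nadler. Finite sample approximation results for principal component analysis: A matrix perturbation approach. \emph{The Annals of Statistics}, 36, 2008.

\bibitem{Paul} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica}, 17, 2007.

\bibitem{TYSY} A.~\c{T}ifrea, G.~Y\"uce, A.~Sanyal, and F.~Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.18557.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

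\bibitem{WB} N.~Weinberger and G.~Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. arXiv:2103.15653, 2021.

\bibitem{WZ} Y.~Wu and H.~H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Mathematical Statistics and Learning}, 2021.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

The variable $Y\langle\beta,X\rangle/s$ is normal with variance $1$ and mean $\langle\beta,\theta\rangle/s=s-R^2/(2s)$. Therefore
\[
\exc(\beta,\theta)=\int_{s-R^2/(2s)}^{s}\phi(x)\,dx=\phi(s)\int_{s-R^2/(2s)}^{s}e^{(s^2-x^2)/2}\,dx .
\]
The interval of integration lies in $[-s,s]$. On it, $0\le s^2-x^2\le s^2$ and $s^2-x^2\le2s(s-x)\le R^2$, which gives both inequalities. The vector $\beta=0$ has $R=s$ and errs with probability at least $1/2$, so $\exc(0,\theta)\ge\int_0^s\phi\ge s\phi(s)$. \qed

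\section{Proof of Proposition~\ref{prop:tail}}
\label{app:tail}

We use two textbook facts.
\begin{enumerate}
\item[(F1)] If $Z$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\Var f(Z)\le1$ and $\Prb(f(Z)>\E f(Z)+t)\le e^{-t^2/2}$ for $t\ge0$ \cite[Theorems~3.20 and~5.6]{BLM}.
\item[(F2)] If $G$ is an $n\times k$ matrix of independent standard normal entries, then $\E\|G\|\le\sqrt n+\sqrt k$ (Gordon's bound, \cite[Theorem~5.32]{Vershynin}).
\end{enumerate}
Write $\tau=\sqrt d+t$.

\paragraph{SL case.} Among vectors of norm $s$, the estimator $\hat\theta$ is closest to $m$, so $R\le2\|m-\theta\|$. By (F1), with probability at least $1-e^{-t^2/2}$ this is at most $2\tau/\sqrt{n_l}\le3\tau/\sqrt N$.

\paragraph{UL+ case: the direction.} Work in an orthonormal basis whose first vector is $\theta/s$. Then $\mathbf X=[\,a\ \ G\,]$ with $a=sy+z$. Here $y$ is the vector of hidden labels, $z\in\RR^{n_u}$ and $G\in\RR^{n_u\times(d-1)}$ are standard Gaussian, and $y,z,G$ are independent. In particular, $g=G^\top a/\|a\|$ is a standard Gaussian vector in $\RR^{d-1}$.

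Write $v=(c,w)$ with $w\in\RR^{d-1}$. We may assume $c\ge0$, since $\hat\theta$ does not depend on the sign of $v$. The top eigenvalue $\lambda$ of $\mathbf X^\top\mathbf X$ is at least its diagonal entry $\|a\|^2$. The last $d-1$ rows of the eigenvector equation read
\[
\lambda w=c\,G^\top a+G^\top Gw .
\]
Hence $(\|a\|^2-\|G\|^2)\|w\|\le\|a\|\|g\|$, and dividing by $\|a\|+\|G\|$ gives
\begin{equation}\label{eq:key}
(\|a\|-\|G\|)\,\|w\|\le\|g\| .
\end{equation}

Given $y$, the norm $\|a\|$ is a $1$-Lipschitz function of $z$ with second moment $n_u(1+s^2)$. By the variance bound in (F1), its mean is at least $\sqrt{n_u(1+s^2)}-1$. So (F1) and (F2) show that, with probability at least $1-3e^{-t^2/2}$,
\[
\|a\|\ge\sqrt{n_u(1+s^2)}-\tau,\qquad \|G\|\le\sqrt{n_u}+\tau,\qquad\|g\|\le\tau .
\]
On this event, \eqref{eq:key} and $\|w\|\le1$ give $\kappa\|w\|\le3\tau$, where
\[
\kappa=\sqrt{n_u}\big(\sqrt{1+s^2}-1\big)=\frac{s^2\sqrt{n_u}}{1+\sqrt{1+s^2}}
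\ge\frac{s\min\{1,s\}\sqrt{n_u}}{1+\sqrt2}\ge\frac{s\sqrt N}{4}.
\]
The last step uses $\min\{1,s^2\}n_u\ge N/2$. Thus $s\|w\|\le12\tau/\sqrt N$ on this event.

\paragraph{UL+ case: the sign.} Let $B=\{\|w\|\le\frac12,\ \langle m,v\rangle\le0\}$. Given the unlabeled data, $\langle m,v\rangle\sim\gauss(sc,1/n_l)$, and $\|w\|\le\frac12$ means $c^2\ge\frac34$. Hence $\Prb(B)\le e^{-3s^2n_l/8}$.

It remains to check that $R\le4s\|w\|$ outside $B$. If $\|w\|>\frac12$, this follows from $R\le2s$. Otherwise $\hat\theta=sv$, and $R^2=2s^2(1-c)\le2s^2(1-c^2)=2s^2\|w\|^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Proof of the lower bounds}

Let $k=d-1$ and $\delta=\min\{s/\sqrt k,\,1/\sqrt{8N}\}$. Consider the following parameters of norm $s$:
\[
\theta_\omega=\Big(\delta\omega,\ \sqrt{s^2-k\delta^2}\Big),\qquad\omega\in\{-1,1\}^k .
\]

\paragraph{Neighbors are hard to distinguish.} Two of these parameters that differ only in coordinate $j$ can be written as $\theta^\pm=\mu\pm\delta e_j$, with $\mu_j=0$ and $\|\mu\|\le s$. We bound the Hellinger affinity $\rho=\int\sqrt{p_+p_-}$ of the corresponding densities $p_\pm$ of the whole dataset. It is the product of the affinities of the individual samples.

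A labeled sample has the Gaussian affinity $e^{-\|\theta^+-\theta^-\|^2/8}\ge1-\delta^2/2$. An unlabeled sample has density
\[
q_\pm(x)=(2\pi)^{-d/2}e^{-(\|x\|^2+s^2)/2}\cosh\big(\langle\mu,x\rangle\pm\delta x_j\big).
\]
By the addition formula for $\cosh$,
\[
q_\pm=\bar q\,(1\pm T),\qquad\text{where }\ \bar q=\tfrac12(q_++q_-),\quad T(x)=\tanh\langle\mu,x\rangle\,\tanh(\delta x_j).
\]
Its affinity is therefore $\int\bar q\sqrt{1-T^2}\ge1-\int\bar q\,T^2$.

Under each of the four Gaussian components of $\bar q$, the variables $\langle\mu,X\rangle$ and $\delta X_j$ are independent, because $\mu_j=0$. Their laws have the form $\gauss(\pm r^2,r^2)$, with $r=\|\mu\|$ and $r=\delta$ respectively. A variable $\xi$ with such a law satisfies $\E\tanh^2\xi\le\min\{1,r^2+r^4\}\le2\min\{1,r^2\}$. Hence $\int\bar q\,T^2\le4\min\{1,s^2\}\delta^2$.

Numbers $\rho_i\in[0,1]$ satisfy $\prod_i\rho_i\ge1-\sum_i(1-\rho_i)$, so $\rho\ge1-4N\delta^2\ge\frac12$. By Cauchy--Schwarz,
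\[
\tfrac14\le\rho^2\le\int\min\{p_+,p_-\}\int\max\{p_+,p_-\}\le2\int\min\{p_+,p_-\}.
\]

\paragraph{Estimation error.} It follows that every estimator satisfies
\[
\E_{\theta^+}|\hat\theta_j-\delta|+\E_{\theta^-}|\hat\theta_j+\delta|\ge2\delta\int\min\{p_+,p_-\}\ge\frac\delta4 .
\]
Now draw $\theta$ uniformly from the hypercube. Pairing neighbors gives $\E|\hat\theta_j-\theta_j|\ge\delta/8$ for each $j\le k$. Since $k\ge d/2$,
\begin{equation}\label{eq:lower}
\E\|\hat\theta-\theta\|\ge\frac1{\sqrt k}\sum_{j=1}^k\E|\hat\theta_j-\theta_j|\ge\frac{\sqrt k\,\delta}8\ge\frac{\varepsilon}{32}.
\end{equation}

\paragraph{Excess risk.} Positive rescaling does not change a classifier, so we may assume $\|\hat\theta\|\in\{0,s\}$. Lemma~\ref{lem:compare}, Jensen's inequality and \eqref{eq:lower} then give $\E\,\exc(\hat\theta,\theta)\ge\frac{\phi(s)}{2s}(\varepsilon/32)^2$. The worst case over $\theta$ is at least the average over the hypercube, which proves (a). \qed

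\subsection{Proof of the upper bounds}

Take $\hat\theta$, $R$ and $B$ from Proposition~\ref{prop:tail}, and define $W$ by $R\,\ind_{B^c}=48\sqrt{d/N}\,W$. Then $\Prb(W>1+t)\le3e^{-t^2/2}$ for all $t\ge0$. The event $B$ is empty unless $N\le2n_u$, and by assumption $e^{-s^2n_l/16}\le1/n_u$. Therefore
\begin{equation}\label{eq:moments}
\E\big[W^2e^{W^2/4}\big]\lesssim1,\qquad\Prb(B)\le\frac2N\,e^{-5s^2n_l/16}.
\end{equation}

\paragraph{Part (b).} Since $R\le2s$ and $s^2e^{-5s^2/16}$ is bounded, \eqref{eq:moments} gives
\[
\E R^2\le48^2\,\frac dN\,\E W^2+4s^2\,\Prb(B)\lesssim\frac dN .
\]
Together with $R\le2s$, this shows $\E R^2\lesssim\varepsilon^2$. Hence $\E R\lesssim\varepsilon$, and Lemma~\ref{lem:compare} gives $\E\,\exc(\hat\theta,\theta)\le\frac{\phi(0)}{2s}\E R^2\lesssim\varepsilon^2/s$.

\paragraph{Part (c).} For $s\le1$ the claim follows from (a) and (b). Let $s>1$, $n_l\ge2$ and $N=n_l+n_u\ge5000\,d$. Then $\varepsilon^2=d/N$, and $R^2/2\le W^2/4$ outside $B$. We apply Lemma~\ref{lem:compare} outside $B$, the bound $\exc\le1$ on $B$, and then \eqref{eq:moments}:
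\[
\E\,\exc(\hat\theta,\theta)\le\frac{\phi(s)}{2s}\cdot48^2\,\frac dN\,\E\big[W^2e^{W^2/4}\big]+\frac2N\,e^{-5s^2/8}
\lesssim e^{-s^2/2}\,\frac{d}{sN}.
\]
The last step uses $e^{-s^2/8}\lesssim1/s$. The matching lower bound is (a). \qed

\end{document}
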